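\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newtheorem*{remark*}{Remark}

\def\SK{\text{SK}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\bw{\mathbf{w}}
\def\F{\mathbb{F}}
\def\BF{\mathsf{F}}
\def\BK{\mathsf{K}}
\def\BU{\mathsf{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\In}{In}

\title{The Communication Rate Needed to Achieve SK Capacity Is Uncomputable for Entangled Hypergraphical Sources with Helpers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the hypergraphical source model, the least rate of public communication that achieves secret key (SK) capacity, $R_{\SK}$, is the value of a linear program, even when helpers are present. We show that no computable formula exists once each shared bit is replaced by a GHZ state and local quantum operations are allowed. For sources with three terminals that want the key, arbitrarily many trusted helpers, integer weights and hyperedges of size at most eight, no algorithm approximates $R_{\SK}$ to within any constant factor, even if it is given the SK capacity. For the same class it is undecidable whether the capacity equals a given integer, and whether deleting a given edge lowers it. These results also hold for distilling three-party GHZ states. The converse extracts a classical entropy function from an arbitrary interactive quantum protocol that achieves capacity.
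\end{abstract}

\section{Introduction}\label{sec:intro}

Csisz\'ar and Narayan \cite{CN04} determined the largest rate at which terminals with correlated observations can generate a secret key (SK) by public discussion. Their model has \emph{active} terminals, which must obtain the key, and \emph{helpers}, which need not. The least rate of discussion at which this SK capacity can be attained is called the \emph{communication complexity}, $R_{\SK}$.

In the hypergraphical source model, subsets of the terminals initially share independent random strings. Mukherjee, Chan, Kashyap and Zhou \cite{MCKZ16} bounded $R_{\SK}$ for this model by a linear program. Their scheme discards as much of the hyperedges as it can without lowering the capacity, and then lets the terminals learn all that is left. They conjectured that this fractional removal is optimal. Chan \cite{Chan19} proved the conjecture and extended it to models with helpers. Both the capacity and $R_{\SK}$ can therefore be computed in polynomial time.

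In a quantum network, the counterpart of a shared bit is a shared GHZ state. Measuring every qubit gives back the classical model, but the terminals may also process their qubits coherently. Vrana and Christandl studied these sources in \cite{VC17}, and showed in \cite{VC19} that the rate of \cite{CN04} without helpers is also a rate of GHZ distillation. Sun \cite{Sun26} recently proved that, when all terminals are active, coherent processing does not raise the capacity; see also \cite{SE26,IRT26} for networks of entangled pairs. With two active terminals and any number of helpers, the capacity is again the classical one, a minimum cut (cf.\ \cite{VC17}). One may thus hope that a linear program like that of \cite{MCKZ16} describes entangled sources in general.

The main contribution of this paper is to rule this out for three active terminals with helpers. We construct sources of known capacity $C_{\SK}$ for which it is undecidable whether $R_{\SK}\le 4C_{\SK}$ or $R_{\SK}\ge \mu C_{\SK}$, where $\mu$ is an arbitrarily large constant. The basic step of fractional removal, testing whether an edge can be discarded without loss of capacity, is undecidable too. The number of helpers grows with the instance, and the hyperedges have size at most eight. The idea is that a GHZ state can serve one terminal in the computational basis and another in the Hadamard basis. Our sources reach capacity only if both uses fit together exactly, and this requires a solution to a prescribed system of functional dependencies. One of the dependencies can be bypassed through a long chain of helpers, at a high price in communication.

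We should place this among earlier hardness results. Courtade and Halford \cite{CH14} showed that a one-shot linear version of the classical problem is NP-hard, but by \cite{Chan19} that hardness disappears asymptotically. Li \cite{Li23} proved that exact solvability of general network coding problems is undecidable. Here there is a single key and the question is asymptotic. Our source of undecidability is the work of K\"uhne and Yashfe \cite{KY22} and of Yashfe \cite{Yashfe25} on limits of rank functions and entropy functions. Lemma~\ref{lem:word} is a variant of their results with a constant gap. It uses their encoding of groups, and we include a direct proof. What is new is the source that simulates such a system, and the converse for general quantum protocols.

Section~\ref{sec:prelims} sets up the model. Section~\ref{sec:main} states the results and constructs the sources. Sections~\ref{sec:ub} and~\ref{sec:lb} prove upper and lower bounds on their communication complexity, and Section~\ref{sec:conc} lists what remains open. Two lemmas are proved in the appendices.

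\section{Preliminaries}\label{sec:prelims}

Logarithms are to base 2. Let $\cH=(\cM,\bw)$ be a hypergraph on a finite set $\cM$ of terminals, with non-negative integer weights $\bw(e)$, $e\subseteq\cM$. Terminals $1,2,3$ are active and the others are helpers. In one copy of the \emph{GHZ source} on $\cH$, the members of each hyperedge $e$ share $\bw(e)$ states $(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$, holding one qubit of each. The \emph{degree} of terminal $i$ is $\sum_{e\ni i}\bw(e)$.

A \emph{protocol} acts on $n$ copies of the source in finitely many steps. In each step, one terminal applies a quantum instrument to its qubits and private ancillas, and broadcasts a finite-valued outcome. The speaker and the instrument may depend on the earlier messages. We write $\BF$ for the transcript and $\cF$ for its support. At the end, each active terminal $t$ measures a key $\BK_t\in\{1,\ldots,K\}$. The eavesdropper sees only $\BF$, so the helpers are trusted.

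Multiplying the Kraus operators along a transcript $f$ gives an operator $0\le G_i^f\le I$ on the source qubits of each terminal $i$. For active $t$ it splits into positive terms, $G_t^f=\sum_kG_t^{f,k}$. For \emph{any} initial state $\varrho$, the probability of transcript $f$ and keys $k_1,k_2,k_3$ is
\begin{equation}\label{eq:product}
\tr\Bigl[\varrho\,\Bigl(G_1^{f,k_1}\otimes G_2^{f,k_2}\otimes G_3^{f,k_3}\otimes\bigotimes_{i\text{ helper}}G_i^f\Bigr)\Bigr].
\end{equation}

\begin{definition}
The \emph{error} of a protocol is the total variation distance between the laws of $(\BK_1,\BK_2,\BK_3,\BF)$ and $(\BK,\BK,\BK,\BF)$, where $\BK$ is uniform and independent of $\BF$. A key rate $r$ is \emph{achievable with communication rate $R\in[0,\infty]$} if there are protocols whose error tends to $0$ as $n\to\infty$, with $\liminf\frac1n\log K\ge r$ and $\limsup\frac1n\log|\cF|\le R$. The \emph{SK capacity} $C_{\SK}$ is the largest achievable key rate, and $R_{\SK}$ is the infimum of the $R$ with which $C_{\SK}$ is achievable.
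\end{definition}

The following small example shows how entanglement can matter when there are helpers. Our construction has the same outer shape.

\begin{example}
Let three helpers share a hyperedge. For $c=1,2,3$, let the $c$th helper also share a hyperedge with the two active terminals other than $c$. All weights are $1$. Measuring their common state in the Hadamard basis, the helpers obtain uniform bits subject to $u_1+u_2+u_3=0$. Each sends its bit under the one-time pad supplied by its other hyperedge. This gives two key bits.

The classical source on this hypergraph has capacity at most $7/4$. Indeed, add the omniscience constraints of \cite{CN04} for the complements of six sets: each active terminal alone, and each active terminal with its two adjacent helpers. They show that omniscience needs rate at least $9/4$, while the source has entropy $4$.
\end{example}

A set function $h$ is \emph{almost entropic} if it is a limit of positive multiples of entropy functions $S\mapsto H(Y_S)$ of finite random vectors. Such functions are monotone and submodular, and form a closed convex cone \cite{ZY97}. We write $h(S|T)=h(S\cup T)-h(T)$, and say that $T$ \emph{determines} $S$ if $h(S|T)=0$. A conditional entropy function is an average of entropy functions, so $h(\,\cdot\,|T)$ is again almost entropic.

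\section{Uncomputability of $R_{\SK}$}\label{sec:main}

Our main results concern GHZ sources with three active terminals, any finite number of helpers, integer weights, and hyperedges of size at most $8$.

\begin{theorem}\label{th:main}
For each integer $\mu\ge5$ there is a computable sequence of such sources with the following properties. The capacity $C_{\SK}$ of each source is positive and equals the degree of terminal $1$. Each source satisfies
$$
R_{\SK}\le 4\,C_{\SK}\qquad\text{or}\qquad R_{\SK}\ge\mu\,C_{\SK},
$$
and no algorithm decides which. In particular, no algorithm approximates $R_{\SK}$ to within a constant factor, even when given $C_{\SK}$.
\end{theorem}

\begin{theorem}\label{th:cap}
No algorithm decides, given such a source, whether $C_{\SK}$ equals the degree of terminal $1$. Nor does any algorithm decide whether deleting a given edge of weight $1$ lowers $C_{\SK}$.
\end{theorem}

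To prove these theorems we need an undecidable problem with a gap.

\begin{definition}
A \emph{dependency system} is a finite set $V$ with a finite list $\cD$ of \emph{dependencies} $j=(v_j,S_j)$, where $v_j\in V$ and $S_j$ is a two-element subset of $V\setminus\{v_j\}$. One dependency, denoted by $*$, is \emph{marked}. A subspace $W\subseteq(\F_2^n)^V$ \emph{satisfies} $j$ if there is a linear map $\phi_j$ with $x_{v_j}=\phi_j(x_{S_j})$ for all $x\in W$.
\begin{itemize}
\item The system is \emph{admissible} if, for $n=1$, some $W$ of dimension $3$ satisfies every $j\ne *$.
\item It is \emph{solvable} if for each $\epsilon>0$ there are $n$ and a $W$ of dimension at least $(3-\epsilon)n$ satisfying every $j\in\cD$.
\item Its \emph{defect} $\Delta$ is the infimum of $h(v_*|S_*)$ over almost entropic $h$ on $V$ with
\begin{equation}\label{eq:defect}
h(v)\le1\ \ (v\in V),\qquad h(V)\ge3,\qquad h(v_j|S_j)=0\ \ (j\ne *).
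\end{equation}
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:word}
There are a finitely presented group with undecidable word problem and an algorithm that turns each word in its generators into an admissible dependency system. The system is solvable if the word is not the identity, and has defect $1$ if it is.
\end{lemma}

The proof is in Appendix~\ref{app:word}. We now build a source $\cH_L$ from a dependency system and an integer $L\ge1$.

Let $N$ be the disjoint union of $V$ and $\cD$, and let $s=|N|\ge4$. For each $v\in V$, arrange $v$ and the dependencies with $v_j=v$ in a chain starting at $v$. Let $\bar v$ be the last element of this chain, and let $j^-$ be the predecessor of a dependency $j$. Introduce a set $X$ of $3s$ \emph{coordinates} $x_i,y_i,z_i$ $(i\in N)$, of \emph{types} $1,2,3$ respectively. Their \emph{inputs} are
\begin{gather*}
\In(x_i)=\{i\},\qquad \In(y_v)=\{v\},\qquad \In(z_v)=\{\bar v\}\qquad(i\in N,\ v\in V),\\
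\In(y_j)=\{j\}\cup S_j,\qquad \In(z_j)=\{j,j^-\}\qquad(j\in\cD).
\end{gather*}
Put $\In(U)=\bigcup_{p\in U}\In(p)$ and $\Sigma=\{y_j,z_j:j\in\cD\}$.

There are three kinds of helper: two \emph{taps} for each coordinate, $L$ \emph{relays} $\ell_1,\ldots,\ell_L$, and the following \emph{gates}.
\begin{center}
\begin{tabular}{c|c|c|c}
gate & type & size & support\\\hline
$\gamma_i$ $(i\in N)$ & $1$ & $1$ & $\{p\in X:i\in\In(p)\}$\\
$\gamma'$ & $2$ & $3$ & $X\setminus\Sigma$\\
$\gamma''$ & $2$ & $s-3$ & $X$\\
$\gamma'''$ & $3$ & $s$ & $X$
\end{tabular}
\end{center}
There are also three kinds of hyperedge.
\begin{enumerate}
\item For each $p\in X$, a hyperedge $e_p$ of weight $1$ consists of the two taps of $p$ and the gates whose supports contain $p$. The hyperedge $e_{y_*}$ contains $\ell_1$ as well.
\item Edges of weight $1$ form the path $\ell_1,\ldots,\ell_L,\gamma_{v_*}$.
\item A \emph{port of class $c$} consists of one helper, its \emph{owner}, and the two active terminals other than $c$. Every coordinate and every gate of type $c$ has two ports, one in each class other than $c$. The ports of a coordinate have weight $1$, and each of its taps owns one. A gate owns both its ports, and each has weight equal to its size.
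\end{enumerate}
Every hyperedge has at most $8$ members. Let $\cP$ be the set of ports, $\cP_c$ the set of those of class $c$, and $a(T)$ the total weight of $T\subseteq\cP$. Then $a(\cP_c)=4s$. Terminal $c$ belongs exactly to the ports outside $\cP_c$, so its degree is $8s$. We write $\cH_L^-$ for $\cH_L$ with the edge $\{\ell_L,\gamma_{v_*}\}$ deleted.

\section{Upper Bound on $R_{\SK}$}\label{sec:ub}

The protocol of this section measures the parity checks of a linear code and then passes to the conjugate basis, as is familiar from CSS codes \cite{SP00}. Both sets of outcomes go into the key.

\begin{theorem}\label{th:ub}
If the system is admissible, key rate $8s$ is achievable on $\cH_L$ with finite communication rate. If it is solvable, key rate $8s$ is achievable on $\cH_L^-$, and hence on $\cH_L$, with communication rate $30s$.
\end{theorem}

\begin{IEEEproof}
Suppose first that the system is solvable. Take $W$ and the maps $\phi_j$ with $\dim W=3n-d$ and $0\le d\le\epsilon n$. Let $\cC\subseteq(\F_2^n)^X$ be the code in which the $x_i$ are arbitrary and
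\begin{equation}\label{eq:code}
y_v=x_v,\qquad y_j=x_j+\phi_j(x_{S_j}),\qquad z_v=x_{\bar v},\qquad z_j=x_j+x_{j^-}.
\end{equation}
It has dimension $sn$, and the coordinates of any one type determine the codeword.

We assign a subcode to each gate. Gate $\gamma_i$ gets the codewords with $x_{i'}=0$ for all $i'\ne i$. Gate $\gamma'$ gets those with $x_V\in W$ and $x_j=x_{v_j}$ for all $j\in\cD$; these vanish on $\Sigma$. Gate $\gamma''$ gets a complement of this subcode, and $\gamma'''$ gets $\cC$. Each subcode vanishes outside the support of its gate, and $\cC$ is the direct sum of the subcodes of any one type.

Use $n$ GHZ states on each $e_p$. Together they form a uniform superposition over $\xi\in(\F_2^n)^X$, with each member of $e_p$ holding $\xi_p$. The protocol has three steps.

\emph{Step 1.} Each gate measures the parities $b\cdot\xi$, for $b$ in a basis of its subcode. The outcomes of the gates of any one type determine the uniformly distributed functional $\sigma:b\mapsto b\cdot\xi$ on $\cC$, and $\sigma$ determines all the outcomes. Each gate splits its outcome into two random additive shares, one for each of its ports. The state is now a uniform superposition over a coset of $\cC^\perp$.

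\emph{Step 2.} All members of each $e_p$ measure their qubits of $e_p$ in the Hadamard basis. Let $\zeta_p$ be the sum of their outcomes. The amplitude of an outcome tuple is proportional to the sum of $(-1)^{\xi\cdot\zeta}$ over the coset. Hence the outcomes are uniform subject to $\zeta\in\cC$, and are independent of $\sigma$. The members other than the taps broadcast their outcomes, and one tap adds these to its own. The two taps now hold random additive shares of $\zeta_p$.

\emph{Step 3.} The ports are measured in the computational basis. Each owner broadcasts its share, using the outcome of the corresponding port as a one-time pad.

The key is the list of all shares. It is uniform on a space of dimension $8sn$: the masks contribute $6sn$, and $\sigma$ and $\zeta$ contribute $sn$ each. It is independent of the transcript. Terminal $c$ receives both shares of each coordinate and gate of type $c$, and so learns $\zeta$ and $\sigma$. It receives one share of every other coordinate and gate, and so recovers the whole key.

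Step 2 uses at most $6n$ bits for each of the $3s$ coordinates, and Step 3 uses $12sn$ bits. The shares of $\gamma''$ have length $(s-3)n+d$, so $n+d$ copies of the source suffice. Repeating the protocol and letting $\epsilon\to0$ proves the second assertion.

For the first assertion, take $n=1$, $d=0$ and the subspace $W$ given by admissibility. In \eqref{eq:code}, define $y_*=x_*+x_{v_*}$ instead. The only change is that the subcode of $\gamma_{v_*}$ is non-zero at $y_*$, which lies outside its support. Relay $\ell_1$ therefore begins by teleporting its qubit of $e_{y_*}$ along the path to $\gamma_{v_*}$. The teleportation messages are independent of everything else, and the protocol then runs as before.
\end{IEEEproof}

\section{Lower Bound on $R_{\SK}$}\label{sec:lb}

We now show that a positive defect forces every relay to speak, whatever quantum operations and interaction are used.

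\begin{theorem}\label{th:lb}
For an admissible system with defect $\Delta$,
$$
C_{\SK}(\cH_L)=8s\qquad\text{and}\qquad R_{\SK}(\cH_L)\ge L\Delta .
$$
If $\Delta>0$, then $C_{\SK}(\cH_L^-)<8s$.
\end{theorem}

We need two lemmas. The first replaces a quantum protocol by an entropy function on the ports. Its proof is in Appendix~\ref{app:extract}.

\begin{lemma}\label{lem:extract}
Consider protocols on $\cH_L$ or on $\cH_L^-$, with $n\to\infty$, error at most $1/4$ and $\log K\ge8sn-o(n)$. Put $\beta=\frac1L\limsup\frac1n\log|\cF|\in[0,\infty]$ for $\cH_L$, and $\beta=0$ for $\cH_L^-$. Then $\log K=8sn+o(n)$, and there is an almost entropic function $g$ on $\cP$ with the following properties.
\begin{enumerate}
\item[(a)] $g(T)\le a(T)$ for all $T\subseteq\cP$, and $g(\cP\setminus\cP_c)=g(\cP)=8s$ for $c=1,2,3$.
\item[(b)] Let $B$ be a set of taps and gates, $T$ the set of ports they own, and $S=\{p\in X:e_p\cap B\ne\emptyset\}$. Then
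\begin{equation}\label{eq:cut}
g(T)+g(\cP\setminus T)-g(\cP)\le|S|+\beta .
\end{equation}
The term $\beta$ can be dropped unless $\gamma_{v_*}\in B$ and $y_*\notin S$.
\end{enumerate}
\end{lemma}

The second lemma isolates the part of $g$ that plays the role of the codeword $\zeta$ in Section~\ref{sec:ub}.

\begin{lemma}\label{lem:dual}
If an almost entropic $g$ satisfies (a) and (b), there is an almost entropic function $g'$ on $X$ with the following properties.
\begin{enumerate}
\item[(i)] $g'(X)=s$, and $g'(U)=|U|$ whenever all coordinates in $U$ have the same type.
\item[(ii)] $g'(U)\le|\In(U)|+\beta$ for all $U\subseteq X$. The term $\beta$ can be dropped unless $y_*\in U$ and $v_*\notin\In(U)$.
\item[(iii)] $g'(\Sigma)\le s-3$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Define $\rho(T)=a(T)+g(\cP\setminus T)-8s$. This function is submodular, and by (a) it is monotone and vanishes on $\emptyset$. If $T$ lies within one class, then $\rho(T)=a(T)$. If $T$ misses a class, then (a) and subadditivity give $g(T)=a(T)$, so $\rho(T)$ equals the left side of \eqref{eq:cut}.

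Apply (b) to the two taps of a coordinate. Their ports have $\rho=1$ both separately and together. Thus adding one of them to a set containing the other does not change $\rho$. For $S\subseteq X$ and a set $J$ of gates, we may therefore write $\rho(S\cup J)$ for the value on the ports of $J$ together with either port of each $p\in S$.

Let $J$ consist of gates of type $c$ whose supports lie in $S$. Choose for each $p\in S$ a tap whose port is not in $\cP_c$. Applying (b) to these taps and $J$ gives
\begin{equation}\label{eq:SJ}
\rho(S\cup J)\le|S|+\beta,
\end{equation}
where $\beta$ is needed only if $\gamma_{v_*}\in J$ and $y_*\notin S$.

Let $X_c$ and $J_c$ be the sets of all coordinates and all gates of type $c$. Since $\rho(X\cup J_1\cup J_2)\ge\rho(\cP_3)=4s$, submodularity and \eqref{eq:SJ} give
$$
\rho(X)\le\rho(X\cup J_1)+\rho(X\cup J_2)-4s\le2s .
$$
Each coordinate outside $X_c$ has a port in $\cP_c$. Hence $\rho(X\setminus X_c)=\rho(X)=2s$.

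Return to $S$ and $J$ as in \eqref{eq:SJ}, and let $\nu(J)$ be the total size of $J$. Counting the ports in one class other than $c$ gives $\rho(X\cup J)\ge2s+\nu(J)$. Therefore
\begin{equation}\label{eq:S}
\rho(S)\le\rho(S\cup J)+\rho(X)-\rho(X\cup J)\le|S|-\nu(J)+\beta .
\end{equation}

Finally, fix one port for each coordinate, and let $\hat U$ be the set of fixed ports of $U\subseteq X$. The function
$$
g'(U)=g(\hat U\,|\,\cP\setminus\hat X)=|U|+\rho(X\setminus U)-2s
$$
is almost entropic. It satisfies $g'(U)\le|U|$ and $g'(X_c)=g'(X)=s$, which gives (i). In \eqref{eq:S}, take $S=X\setminus U$ and let $J$ be the gates of type $c$ whose supports miss $U$. This yields $g'(U)\le s-\nu(J)+\beta$, with the same proviso on $\beta$. For $c=1$ this is (ii). For $c=2$ and $U=\Sigma$ it is (iii).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:lb}]
Theorem~\ref{th:ub} and Lemma~\ref{lem:extract} give $C_{\SK}(\cH_L)=8s$. Take protocols achieving key rate $8s$ on $\cH_L$ or $\cH_L^-$, and let $\beta$ and $g'$ be as above. Both remaining assertions follow once we show that $\Delta\le\beta$. We do this with the almost entropic function
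$$
h(U)=g'(x_U\,|\,\Sigma),\qquad U\subseteq V,
$$
where $x_U=\{x_i:i\in U\}$. Clearly $h(v)\le1$.

By (i) and (ii), $x_v$ and $y_v$ determine each other. For $j\in\cD$, the set $\{x_j,y_j\}\cup y_{S_j}$ has three inputs and contains three coordinates of type $2$. Hence
\begin{equation}\label{eq:fwd}
g'(x_j\,|\,x_{S_j}\cup\Sigma)=0\quad(j\ne *),\qquad g'(x_*\,|\,x_{S_*}\cup\Sigma)\le\beta .
\end{equation}
Adding $y_{v_*}$ to the set for $j=*$ removes the term $\beta$, and shows that $x_V\cup\Sigma$ determines $x_*$. Thus $x_V\cup\Sigma$ determines $x_N$, and (i) and (iii) give $h(V)=s-g'(\Sigma)\ge3$.

Next fix $j\in\cD$, and let $j=i_0,i_1,\ldots,i_q$ be the part of its chain from $j$ onwards. The $q+1$ coordinates $z_{i_1},\ldots,z_{i_q},z_{v_j}$ have type $3$, and together with $x_j$ they have only $q+1$ inputs. So they determine $x_j$. By (i), $z_j$ is independent of them, and hence $g'(x_j,z_j)=2$. Since $\{x_j,z_j,x_{j^-}\}$ has two inputs, $x_j$ and $z_j$ determine $x_{j^-}$. Going back along the chain, we find that $\{x_j\}\cup\Sigma$ determines $x_{v_j}$.

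Combined with \eqref{eq:fwd}, this gives $h(v_j|S_j)=0$ for $j\ne *$, and $h(v_*|S_*)\le\beta$. Thus $h$ satisfies \eqref{eq:defect}, and $\Delta\le\beta$.
\end{IEEEproof}

The main results now follow.

\begin{IEEEproof}[Proof of Theorems~\ref{th:main} and~\ref{th:cap}]
Given a word, form the system of Lemma~\ref{lem:word} and the source $\cH_L$ with $L=8\mu s$. Its capacity is $8s$. If the word is not the identity, Theorem~\ref{th:ub} gives $R_{\SK}(\cH_L)\le30s\le4\cdot8s$ and $C_{\SK}(\cH_L^-)=8s$. If it is the identity, Theorem~\ref{th:lb} gives $R_{\SK}(\cH_L)\ge\mu\cdot8s$ and $C_{\SK}(\cH_L^-)<8s$. Any of the algorithms in question would thus solve the word problem.
\end{IEEEproof}

\begin{remark*}
Both theorems also hold for distilling GHZ states among the three active terminals, with $4$ replaced by $6$ and $\mu\ge7$. The converses carry over because measuring a GHZ state gives a key. For achievability, let the gates compute and split their parities coherently, and let the taps apply Hadamard gates without measuring. After the broadcasts of Step 2, the shares are in a pure state whose amplitudes have equal modulus on the key space. In Step 3, each owner adds its share to its port qubits, measures these and broadcasts the result, which the active terminals add to their copies. The owner then measures its share in the Hadamard basis and broadcasts again, for $12sn$ further bits in all. What remains is a GHZ state, up to local relabelling and phases determined by the transcript.
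\end{remark*}

\section{Concluding Remarks}\label{sec:conc}

For classical hypergraphical sources, the reduced weights that preserve the capacity form an explicit polytope \cite{MCKZ16}, and minimizing over it gives $R_{\SK}$ \cite{Chan19}. For GHZ sources with three active terminals and helpers, membership in the corresponding set is undecidable, and $R_{\SK}$ cannot be approximated to within any constant factor.

Three questions are left open. Our cuts rely on hyperedges with more than two members, so we do not settle the case of graphs. We do not treat a fixed number of helpers. Finally, Theorem~\ref{th:cap} concerns the exact value of $C_{\SK}$, and does not exclude an algorithm that approximates it.

\appendices

\section{Proof of Lemma~\ref{lem:extract}}\label{app:extract}

Two devices are adapted from the classical converses of Tyagi and Watanabe: running the protocol on independent inputs \cite{TW15}, and changing the measure at a subexponential cost \cite{TW20}. Let $\Psi$ be the state of $n$ copies of the source, let $D=2^{8sn}$ be the dimension of each active terminal, and put $\lambda=4(L+2)$.

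\emph{Step 1: choosing a transcript.} Let $Q$ be the law of $\BF$, let $\tau_t=\tr G_t^f/D$, and let $G^f$ be the tensor product of the helpers' operators in \eqref{eq:product}. For a relay $\ell$, let $G^f_{-\ell}$ be this product with $G_\ell^f$ replaced by $I$. Let $q_\ell(f)$ be the product, over the messages of $\ell$ in $f$, of their conditional $Q$-probabilities given the earlier messages (chosen arbitrarily after null histories). Then
$$
Q_0(f)=\tau_1\tau_2\tau_3\langle\Psi|G^f|\Psi\rangle,\qquad
Q_\ell(f)=q_\ell(f)\,\tau_1\tau_2\tau_3\langle\Psi|G^f_{-\ell}|\Psi\rangle
$$
are probability distributions. The first arises when the qubits of the active terminals are replaced by maximally mixed ones. The second arises when, in addition, $\ell$ ignores its qubits and samples its messages from those conditional probabilities.

Write $p(k)=\Pr[\BK_1=\BK_2=\BK_3=k\,|\,\BF=f]$. Since the error is at most $1/4$, Markov's inequality shows that
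\begin{equation}\label{eq:good}
\sum_k\min\{p(k),1/K\}\ge1/2
\end{equation}
with $Q$-probability at least $1/2$. Each of the $L+2$ conditions $Q_0(f)\le\lambda Q(f)$, $Q_\ell(f)\le\lambda Q(f)$ and $Q(f)\ge1/(\lambda|\cF|)$ fails with probability at most $1/\lambda$. Fix an $f$ satisfying all of these and \eqref{eq:good}. As $\prod_\ell q_\ell(f)\ge Q(f)$, we can also fix a relay $\ell$ with $q_\ell(f)\ge(\lambda|\cF|)^{-1/L}$.

Put $\chi=(\tau_1\tau_2\tau_3\,G^f/Q(f))^{1/2}\,\Psi$, and define $\chi_\ell$ in the same way from $G^f_{-\ell}$. Put $E_t^k=G_t^{f,k}/\tau_t$. Then $\sum_k\tr E_t^k=D$, and
\begin{equation}\label{eq:norms}
p(k)=\langle\chi|E_1^k\otimes E_2^k\otimes E_3^k|\chi\rangle,\qquad
\|\chi\|^2\le\lambda,\qquad \|\chi_\ell\|^2\le\lambda(\lambda|\cF|)^{1/L}.
\end{equation}

\emph{Step 2: bounding the decoders.} Let $\Lambda=400\max\{1,D/K\}=2^{o(n)}$. Let $\cK_0$ be the set of $k$ with $\tr E_t^k\le\Lambda$ for all $t$. It omits at most $3K/400$ keys. Let $\Pi_t$ project onto the eigenspaces of $\sum_kE_t^k$ with eigenvalue at most $\Lambda$. Its corank is at most $K/400$. For $k\in\cK_0$, put $M_t^k=\Pi_tE_t^k\Pi_t/\Lambda$ and $M^k=M_1^k\otimes M_2^k\otimes M_3^k$. Then $\tr M_t^k\le1$ and $\sum_kM_t^k\le I$. We claim that
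\begin{equation}\label{eq:overlap}
K^{-1/2}\sum_{k\in\cK_0}\bigl\|(M^k)^{1/2}\chi\bigr\|\ \ge\ \delta:=\tfrac14\Lambda^{-3/2}.
\end{equation}

Let $A_t=\sum_k|k\rangle\otimes(E_t^k)^{1/2}$. The vector $\varphi=(A_1\otimes A_2\otimes A_3)\chi$ has norm $1$, and its component $\varphi_k$ with all three labels equal to $k$ has squared norm $p(k)$. Let $\vartheta=K^{-1/2}\sum_{k\in\cK_0}\varphi_k/\|\varphi_k\|$, omitting zero terms. By \eqref{eq:good}, $\langle\vartheta|\varphi\rangle\ge\frac12-\frac3{400}$. The singular value decomposition gives $A_t\Pi_t=\Pi_t'A_t$, where $\Pi'_t$ is a projector of corank at most $K/400$. The marginal of $\vartheta$ at terminal $t$ is block diagonal in $k$, with blocks of trace at most $1/K$. Hence $\|(I-\Pi_t')\vartheta\|\le1/20$, and
$$
\bigl|\langle\vartheta|A_1\Pi_1\otimes A_2\Pi_2\otimes A_3\Pi_3|\chi\rangle\bigr|\ge\tfrac12-\tfrac3{400}-\tfrac3{20}>\tfrac14 .
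$$
Applying the Cauchy--Schwarz inequality to each term of $\vartheta$ gives \eqref{eq:overlap}. From now on, $k$ ranges over $\cK_0$.

\emph{Step 3: measuring the ports.} Only helpers' operators enter $\chi$, so the two active copies of each port still agree in the computational basis. Let $u=(u_1,u_2,u_3)$ list the values of the ports by class, and let $u_{-t}$ omit $u_t$. Then
$$
\chi=\sum_u|u_{-1}\rangle|u_{-2}\rangle|u_{-3}\rangle\otimes\psi(u)
$$
for some vectors $\psi(u)$ held by the helpers. Define
$$
m_t^k(u)=\langle u_{-t}|M_t^k|u_{-t}\rangle,\qquad
P(u,k)=\|\psi(u)\|^2\prod_tm_t^k(u),\qquad P(k)=\sum_uP(u,k).
$$

Put $\eta=\delta^2/(36\lambda)$. Fix $k$ and a class $c$, and let $t<t'$ be the active terminals other than $c$. Both hold $u_c$, and together they hold all of $u$. Let $\alpha_t(b)$ be the sum of the diagonal entries of $M_t^k$ with $u_c=b$, and define $\alpha_{t'}(b)$ likewise. Each of these sums to at most $1$ over $b$. So the list $\mathcal{L}_c^k=\{b:\alpha_t(b)>\eta\}$ has at most $1/\eta$ elements.

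Take any set of values $u$ with $u_c\notin\mathcal{L}_c^k$, and let $\Theta$ project onto the span of the corresponding vectors $|u_{-t}\rangle|u_{-t'}\rangle$. Then
$$
\tr\bigl[\Theta(M_t^k\otimes M_{t'}^k)\Theta\bigr]\le\sum_{b\notin\mathcal{L}_c^k}\alpha_t(b)\alpha_{t'}(b)\le\eta,
$$
and so $\|(M^k)^{1/2}\Theta\chi\|^2\le\eta\langle\chi|M_c^k|\chi\rangle$. The values $u$ outside $\mathcal{L}_1^k\times\mathcal{L}_2^k\times\mathcal{L}_3^k$ split into three such sets, one for each $c$, and at most $\eta^{-3}$ values remain. By the triangle and Cauchy--Schwarz inequalities,
$$
\bigl\|(M^k)^{1/2}\chi\bigr\|\le\eta^{-3/2}\sqrt{P(k)}+\sum_{c=1}^3\sqrt{\eta\langle\chi|M_c^k|\chi\rangle}.
$$
Substitute this in \eqref{eq:overlap}. Since $\sum_kM_c^k\le I$, the last three terms contribute at most $3\sqrt{\eta\lambda}=\delta/2$. Therefore
\begin{equation}\label{eq:classical}
K^{-1/2}\sum_k\sqrt{P(k)}\ \ge\ \delta':=\eta^{3/2}\delta/2=2^{-o(n)} .
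\end{equation}

\emph{Step 4: changing the measure.} Let $\cK_1=\{k:P(k)\ge\delta'^2/(4K)\}$. The other keys contribute at most $\delta'/2$ to \eqref{eq:classical}, and $\sum_kP(k)\le\lambda$. Hence $|\cK_1|\ge K\delta'^2/(4\lambda)$ by Cauchy--Schwarz. Let $(\BU,\BK)$ have the law
\begin{equation}\label{eq:tilt}
\tilde P(u,k)=\frac{P(u,k)}{P(k)\,|\cK_1|}\le\kappa\,P(u,k)\quad(k\in\cK_1),\qquad \kappa:=\frac{16\lambda}{\delta'^4}=2^{o(n)} .
\end{equation}
Then $H(\BK)=\log K-o(n)$. The function $k\mapsto m_t^k(u)$ sums to at most $1$ and depends only on $u_{-t}$. Thus, by Jensen's inequality,
$$
H(\BK|\BU_{-t})\le\log\sum_{(u,k):\,\tilde P(u,k)>0}\frac{\tilde P(u,k)}{m_t^k(u)}\le\log(\kappa\lambda)=o(n).
$$
As $H(\BU_{-t})\le8sn$, both $\log K$ and $H(\BU_{-t})$ equal $8sn+o(n)$, and $H(\BU_{-t}|\BK)=o(n)$. This holds for every $t$, so $H(\BU)=8sn+o(n)$ as well. Let $g(T)$ be the limit of $\frac1nH(\BU_T)$ along a subsequence on which all these quantities converge. Then (a) holds.

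\emph{Step 5: the cuts.} Let $B$, $T$ and $S$ be as in (b). Divide the qubits into two sides. Among the taps and gates, the first side holds the qubits of $B$. It also holds the active terminals' qubits of the ports in $T$, so that no port is divided.

If $\gamma_{v_*}\notin B$ or $y_*\in S$, put all relays on the side of $\gamma_{v_*}$. For $\cH_L^-$, simply put them on the second side. In these cases only hyperedges $e_p$ with $p\in S$ can be divided, and each helper's operator acts on one side. So $\chi$ has Schmidt rank at most $2^{n|S|}$. Let $\Pi$ project onto its support on the second side, and let $\Theta_b$ and $\Theta'_{b'}$ project onto $u_T=b$ and $u_{\cP\setminus T}=b'$. Then
$$
\|\psi(b,b')\|^2=\|(\Theta_b\otimes\Theta'_{b'}\Pi)\chi\|^2\le\|\Theta_b\chi\|^2\,\tr(\Theta'_{b'}\Pi).
$$
By \eqref{eq:tilt}, the law of $(\BU_T,\BU_{\cP\setminus T})$ is therefore at most $\kappa\|\chi\|^22^{n|S|}$ times a product distribution. Consequently
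$$
I(\BU_T;\BU_{\cP\setminus T})\le n|S|+\log(\kappa\|\chi\|^2)\le n|S|+o(n).
$$

In the remaining case we use $\chi_\ell$, in which no operator has acted on relay $\ell$. Put the relays after $\ell$ on the first side and those before it on the second. Put each of the two registers of $\ell$ on the side that holds the rest of its hyperedge. Then $\chi_\ell$ has Schmidt rank at most $2^{n|S|}$. Since $G_\ell^f\le I$, we have $\|\psi(b,b')\|\le\|(\Theta_b\otimes\Theta'_{b'})\chi_\ell\|$. The same argument applies with $\|\chi_\ell\|$ in place of $\|\chi\|$, and by \eqref{eq:norms} this adds at most $\frac1L\log|\cF|+O(1)$. This proves (b).

\section{Proof of Lemma~\ref{lem:word}}\label{app:word}

Kharlampovich \cite{Kha81} constructed a finitely presented solvable group $G_0$ with undecidable word problem. Solvable groups are sofic, and so are free products of sofic groups \cite{ES06}. Hence $G=G_0*\mathbb{Z}$ is sofic. This means that, for every finite subset of $G$ and every $\epsilon>0$, there are $n$ and permutations $T_p$ of $n$ points $(p\in G)$, with $T_1$ the identity, such that for $p,q$ in that subset:
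\begin{itemize}
\item $T_pT_q$ and $T_{pq}$ differ on at most $\epsilon n$ points;
\item $T_p$ fixes at most $\epsilon n$ points if $p\ne1$.
\end{itemize}
Given a word in $G_0$, form its commutator with the generator of $\mathbb{Z}$. The commutator is the identity if the word is, and has infinite order otherwise.

Present $G$ as a semigroup by finitely many letters and relations of the form $pq=r$. Include a letter $\iota$, with $p\iota=p$ and $\iota p=p$ for every letter $p$, and a separate letter $\omega$ representing the commutator. Such a presentation is computed from a monoid presentation by adding letters for the prefixes of the relators and of the commutator.

The encoding follows the Dowling geometries of \cite{KY22}. The set $V$ consists of \emph{vertices} $b_1,b_2,b_3$, and \emph{edges} $p_{ij}$ for all letters $p$ and distinct $i,j\in\{1,2,3\}$. The unmarked dependencies say that any two members of each of the triples
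$$
\{b_i,b_j,p_{ij}\},\qquad \{p_{ij},q_{jl},r_{il}\}\quad(pq=r\text{ a relation},\ \{i,j,l\}=\{1,2,3\})
$$
determine the third. The marked dependency is $(b_2,\{\omega_{12},\iota_{12}\})$. Taking $p_{ij}=b_i+b_j$ shows that the system is admissible.

\emph{Suppose that $\omega$ has infinite order.} Regard the $T_p$ as matrices over $\F_2$. For each relation, $T_pT_q+T_r$ has rank at most $\epsilon n$. Include $\omega,\ldots,\omega^m$ in the finite subset. Then $T_\omega^k$ has at most $k\epsilon n$ fixed points for $1\le k\le m$, so $T_\omega$ has at most $(1/m+m^2\epsilon)n$ cycles. The number of cycles is the dimension of $\ker(T_\omega+I)$.

Set $p_{ij}=b_i+T_pb_j$, where $b_1,b_2,b_3\in\F_2^n$. Require each $b_i$ to lie in the kernel of every $T_pT_q+T_r$, and $b_2$ to lie in a fixed complement of $\ker(T_\omega+I)$. Then
$$
p_{ij}+T_p\,q_{jl}=r_{il},\qquad \omega_{12}+\iota_{12}=(T_\omega+I)b_2,
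$$
so all dependencies hold. Taking $m$ large and then $\epsilon$ small makes the dimension an arbitrarily large fraction of $3n$. The system is solvable.

\emph{Suppose that $\omega$ is the identity.} Let $h$ be almost entropic and satisfy \eqref{eq:defect}. The vertices determine $V$, so $h(b_1,b_2,b_3)=3$. We must show that $h(b_2|\omega_{12},\iota_{12})=1$.

We first make $m$ copies of each vertex, using the conditionally independent copies of Zhang and Yeung \cite{ZY98}. Start with random variables whose scaled entropies approximate $h$. For $i=1,2,3$ in turn, replace the variables carrying the index $i$ by $m$ joint copies, conditionally independent given the variables not carrying it. Pass to a limit along a subsequence, and call it $h$ again. There are now $m$ vertices of each index, and edges between any two vertices of different indices. Any three vertices of distinct indices, with the edges among them, form a copy of the original system.

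The $3m$ vertices have joint entropy $3m$. Indeed, at stage $i$ the conditioning variables are determined by the vertices of the other two indices. By induction, $b_i$ has entropy $1$ given them, so its copies have joint entropy $m$ given them.

Now consider paths of edges from a fixed copy of $b_1$ to a fixed copy of $b_2$. For a relation $pq=r$ and distinct indices $i,j,l$, a \emph{split} replaces $i\xrightarrow{r}l$ by $i\xrightarrow{p}j\xrightarrow{q}l$, through a vertex not used before. A \emph{merge} is the reverse replacement. Represent a word $p^{(1)}\cdots p^{(k)}$ by a path of the form
$$
1\xrightarrow{p^{(1)}}2\xrightarrow{\iota}1\xrightarrow{p^{(2)}}2\xrightarrow{\iota}\cdots\xrightarrow{\iota}1\xrightarrow{p^{(k)}}2 .
$$
A use of the relation $pq=r$, in either direction, is carried out by four moves:
$$
(1\xrightarrow{p}2\xrightarrow{\iota}1\xrightarrow{q}2)\leftrightarrow
(1\xrightarrow{p}2\xrightarrow{\iota}1\xrightarrow{q}3\xrightarrow{\iota}2)\leftrightarrow
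(1\xrightarrow{p}2\xrightarrow{q}3\xrightarrow{\iota}2)\leftrightarrow
(1\xrightarrow{r}3\xrightarrow{\iota}2)\leftrightarrow
(1\xrightarrow{r}2).
$$
Since $\omega=\iota$ in the semigroup, a finite sequence of moves turns the edge $\omega_{12}$ into the edge $\iota_{12}$, provided $m$ is large enough. Let it contain $d$ splits, and let $Y$ be the set of all edges that occur.

A merge adds an edge determined by earlier ones. A split adds two edges, one of which is determined by the other and an earlier edge. Hence $h(Y)\le d+1$. The edges in $Y$ connect $d+2$ vertices, so $Y$ and $b_2$ determine all of them, and $h(Y\cup\{b_2\})\ge d+2$. Therefore
$$
1\ge h(b_2\,|\,\omega_{12},\iota_{12})\ge h(b_2\,|\,Y)\ge1,
$$
and the defect is $1$.

\end{document}
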